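# Minimax Rates for Varying-Coefficient Additive Models with Many Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step estimator of Zhang and Wang for the varying-coefficient additive model begins by integrating each response curve over time. We determine how much more the curves can give when the number $d$ of covariates grows with the number $n$ of subjects, assuming independent uniform covariates and no sparsity. For curves recorded as vectors, with Gaussian errors, arbitrary known coefficient functions and a mild resolution condition, we find the minimax risk of every additive component up to constants. The $d$ risks solve a fixed-point equation, a regularized form of the one that defines Lewis weights. When the coefficient functions and the error covariance are unknown, an iterative estimator attains these risks, plus an unavoidable scale term, for $d$ up to a small multiple of $n/\log\log n$, under moment, signal-strength and leverage conditions. For $d\ge 2n$, unknown coefficient functions rule out uniform consistency. For densely sampled curves, smoothness two, worst-case errors and $d$ in the former range, the best rate that any coefficient functions permit is $n^{-4/5}+d^{3/2}/n^2$. No estimator based on the integrated curves improves on $n^{-4/5}+(d/n)^4$.

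Key Words: additive structure, functional data, growing dimension, Lewis weights, minimax lower bound.

## 1 INTRODUCTION

The varying-coefficient additive model of Zhang & Wang (2015) relates a response curve $W$ to covariates $\mathbf Z=(Z_1,\ldots,Z_d)^\top$ through

$$W(t)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(Z_k)+U(t),\qquad \int_0^1\beta_k(t)\,dt=1,\quad E\{\phi_k(Z_k)\}=0, \tag{1}$$

where $U$ is a centred process independent of $\mathbf Z$. Integration over $t$ turns (1) into a scalar additive model. Zhang and Wang estimate the $\phi_k$ from that model, and then the $\beta_k$ by varying-coefficient regression. For fixed $d$, dense sampling and components of smoothness $r$, the squared error for $\phi_k$ has the rate $n^{-2r/(2r+1)}$ of Stone (1985). They report that iterating the two steps brought no gain in their simulations.

We ask what the integration costs when $d$ is large. The errors made in the other components then accumulate and act as additional noise for $\phi_k$. However, the error in $\phi_l$ enters the curve only along $\beta_l$. A time contrast chosen for covariate $k$ can suppress much of this noise, while the integral keeps all of it. The best contrast for one component depends on the accuracy attainable for the others, so the $d$ rates have to be found together.

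We obtain three results, all for independent uniform covariates.

1. For curves recorded as vectors, with Gaussian errors and known coefficient functions, the minimax risk for $\phi_k$ has the order of the $k$th coordinate of the solution of (3) below. Subject to a resolution condition, this holds for every configuration of coefficient functions and every error covariance, without logarithmic loss (Theorem 1).

2. With unknown coefficient functions and $d$ at most a small multiple of $n/\log\log n$, an iterated two-step estimator attains the same rate plus a scale term, under moment, signal-strength and leverage conditions (Theorem 2). In the Gaussian case its rates for both kinds of function are locally minimax (Theorem 3). The range of $d$ cannot be extended to $2n$ (Proposition 2).

3. For coefficient functions of smoothness $s$, dense random sampling times and worst-case errors, we identify the best average rate that any coefficient functions allow in this range of $d$ (Theorem 4). If $r=s=2$ and $d$ is a sufficiently small multiple of $n$, the integrated curves admit no uniformly consistent estimator, while on an explicit family of models the iteration achieves squared error $n^{-1/2+\epsilon}$.

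Later work on model (1) and its extensions, such as Hu et al. (2020, 2021), treats sparse and dense sampling with $d$ fixed. High-dimensional theory for scalar additive models mostly assumes sparsity (Raskutti et al. (2012)). Without sparsity, Jirak et al. (2026) prove asymptotic equivalence to white noise for moderately growing $d$, and Ferrere et al. (2026) obtain minimax rates under dependent designs when $d\log n=o(n^{2r/(2r+1)})$. The phenomenon in Theorem 4 starts where that range ends. Sums of rank-one terms also occur in blind demixing (Ling & Strohmer (2017), Jung et al. (2018)), where the signals are finite dimensional and the aim is joint recovery. Equation (3) is akin to the effective interference equations of Tse & Hanly (1999) and Hanly & Tse (2001), which describe linear receivers in large communication systems. We know of no earlier componentwise minimax characterization of this kind for model (1).

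Section 2 introduces the rate equation and the estimator. Section 3 gives the general bounds, and Section 4 treats smooth, densely sampled curves. Section 5 discusses limitations. Assumptions and proofs are in the appendices.

## 2 METHODOLOGY

Suppose that $Y_{ij}=W_i(T_{ij})+e_{ij}$ is observed for $j=1,\ldots,N$, with centred measurement errors and with times that are independent of the other variables. Let $V_i\in\mathbb R^q$ be a linear summary of the measurements on subject $i$, whose weights may depend on that subject's times. Then

$$V_i=b_0+\sum_{k=1}^d b_k\phi_k(Z_{ik})+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathbf Z_i)=0,\quad \operatorname{cov}(\varepsilon_i)=\Sigma, \tag{2}$$

where $b_k$ is the expected summary of $\beta_k$. On a common time grid, $V_i$ can be the whole vector of measurements. We take $\Sigma$ positive definite and write the integral constraint as $w^\top b_k=1$, $k=1,\ldots,d$, for a known vector $w$. All of $d$, $q$, $b_k$ and $\Sigma$ may depend on $n$.

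Let $\mathcal H_a$ be the unit Hölder ball of order $a$ on $[0,1]$. Its members are bounded by one, and for integer $a$ their derivative of order $a-1$ is Lipschitz. Fix $r>0$ and put

$$\gamma=\frac{2r}{2r+1},\qquad \mathcal F=\Big\{\phi\in\mathcal H_r:\int\phi=0\Big\},\qquad \mathcal F_\kappa=\{\phi\in\mathcal F:\|\phi\|_2\ge\kappa\}.$$

The constant $\kappa>0$ is small enough that some $\phi^\circ$ satisfies $2\phi^\circ\in\mathcal F$ and $\|\phi^\circ\|_2\ge2\kappa$. For $x\in[0,\infty)^d$, define

$$\Omega(x)=\Sigma+\sum_{l=1}^d x_lb_lb_l^\top,\qquad \tau_k(x)=b_k^\top\Omega(x)^{-1}b_k .$$

Thus $\Omega(x)$ is the residual covariance when each $\phi_l$ has squared error $x_l$, and $\tau_k(x)$ is the signal-to-noise ratio of the best contrast for covariate $k$.

PROPOSITION 1. *The system*

$$\rho_k=\Big\{1+n\,b_k^\top\Big(\Sigma+\sum_{l=1}^d\rho_lb_lb_l^\top\Big)^{-1}b_k\Big\}^{-\gamma},\qquad k=1,\ldots,d, \tag{3}$$

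*has a unique solution $\rho\in(0,1)^d$.*

From now on, $\Omega=\Omega(\rho)$ and $\tau_k=\tau_k(\rho)$.

### 2.1 Estimation

Let $\psi_0=1,\psi_1,\ldots$ be an orthonormal basis of $L^2[0,1]$ such that, for $K\ge1$,

$$\sup_z\sum_{j\le K}\psi_j(z)^2\le CK,\qquad \sup_{f\in\mathcal H_a}\sum_{j\ge K}\langle f,\psi_j\rangle^2\le CK^{-2a}. \tag{4}$$

We need this for $a=r$, and in Section 4 also for $a=s$. Sufficiently regular boundary-corrected wavelets, ordered by resolution, qualify (Cohen et al. (1993)). Choose $K_0$ so that $\sum_{j>K_0}\langle\phi,\psi_j\rangle^2\le\kappa^2/2$ on $\mathcal F$.

The algorithm has $L$ rounds. Round $\nu$ uses four new groups of subjects, each of size

$$m=m_\nu=\lfloor n(2^{\nu-L}+L^{-1})/16\rfloor.$$

It updates working shapes $u_k$, which have integral zero and norm one. Initially $u_k(z)=12^{1/2}(z-1/2)$, so the first fit is a linear varying-coefficient model.

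**Step I**

In the first group, regress $V_i$ on $\{1,u_1(Z_{i1}),\ldots,u_d(Z_{id})\}$ by least squares, obtaining $\check b_0,\ldots,\check b_d$. In the other groups, form the residuals $R_i=V_i-\check b_0-\sum_k\check b_ku_k(Z_{ik})$. Let $\hat S$ be the average of $R_iR_i^\top$ over the second group.

**Step II**

For each $k$, compute from the third group

$$G_j=\check b_k\langle u_k,\psi_j\rangle+\frac1m\sum_iR_i\psi_j(Z_{ik}),\qquad j\ge1,$$

and compute $G_j'$ in the same way from the fourth group. Put $H_{jl}=G_j^\top\hat S^{-1}G_l'$. Let $\hat\jmath$ maximize $H_{jj}$ over $1\le j\le K_0$, and set

$$\hat K=\big\lceil\max(1,mH_{\hat\jmath\hat\jmath})^{1/(2r+1)}\big\rceil,\qquad f=\sum_{l=1}^{\hat K}H_{\hat\jmath l}\psi_l .$$

Truncate $f/\|f\|_2$ at $\pm1/\kappa$ and subtract its integral. If the result has norm at least $1/2$, rescale it to norm one and take it as the new $u_k$. Otherwise, or if any operation is undefined, keep $u_k$. In all cases $\|u_k\|_\infty\le4/\kappa$.

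After round $L$, at least $n/4$ subjects remain. Repeat the regression of Step I on $m=\lfloor n/8\rfloor$ of them, and from $m$ others compute

$$\tilde b_k=\check b_k+\frac1m\sum_iR_iu_k(Z_{ik}),\qquad \hat\phi_k=(w^\top\tilde b_k)u_k,\qquad \hat b_k=\frac{\tilde b_k}{w^\top\tilde b_k}. \tag{5}$$

### 2.2 Remarks

The estimator uses $r$ and $\kappa$, but not $\Sigma$, the $b_k$ or $\rho$. The default number of rounds is $L_n=\lceil\log\log n/\log(1/\gamma)\rceil$, for which $\gamma^{L_n}\le1/\log n$. Refitting residuals on new samples of increasing size is a device from multilevel Monte Carlo approximation; see Krieg (2019).

Equation (3) has a geometric meaning. If $\Sigma$ and the summand $1$ are dropped, the numbers $p_k=\rho_k^{-1/(2r)}/n$ satisfy

$$p_k^{2r+1}=b_k^\top\Big(\sum_lp_l^{-2r}b_lb_l^\top\Big)^{-1}b_k,$$

with the inverse taken on the span of the $b_l$. These are the $\ell_{2/(2r+1)}$ Lewis weights of the coefficient vectors (Lewis (1978)), and their sum is the dimension of that span. In this idealization each subject supplies one equation per dimension, and component $k$ receives $np_k$ of the equations.

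## 3 ASYMPTOTIC PROPERTIES

Positive constants $c,C$ may change from line to line. They depend only on the smoothness indices, $\kappa$ and the fixed constants in the assumptions, and $a\asymp b$ means $ca\le b\le Ca$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 3.1 Component functions

THEOREM 1. *Under Assumptions 1 and 2 in Appendix A (uniform covariates, Gaussian errors and the resolution condition), suppose that $b_0,\ldots,b_d$ and $\Sigma$ are known. Then, for every $k$,*

$$c\rho_k\le\inf_{\hat\phi_k}\ \sup_{\phi_1,\ldots,\phi_d\in\mathcal F}E\|\hat\phi_k-\phi_k\|_2^2\le C\rho_k .$$

*The same holds with $\mathcal F_\kappa$ in place of $\mathcal F$. The constants do not depend on $n$, $d$, $q$, $\Sigma$ or the $b_l$.*

Remark 1. The usual lower bound reveals all components except $\phi_k$, and gives only $(1+nb_k^\top\Sigma^{-1}b_k)^{-\gamma}$. To reach $\rho_k$, one must show that the unresolved parts of the other components cannot be cancelled by comparing subjects. Lemma 1 shows that, under a suitable prior, they act like independent noise simultaneously for every contrast across subjects and times.

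For unknown coefficient vectors, put

$$A_k=\rho_k+\frac{w^\top\Omega w}{n}=\rho_k+\frac1n\Big(w^\top\Sigma w+\sum_{l=1}^d\rho_l\Big).$$

THEOREM 2. *Under Assumptions 1, 3 and 4 (uniform covariates, $n\ge C_1Ld$, and the moment, signal-strength and leverage conditions), there are events $\mathcal E_n$ with probability tending to one such that, for large $n$ and every $k$, the estimator (5) satisfies*

$$E\big(\|\hat\phi_k-\phi_k\|_2^2\,1_{\mathcal E_n}\big)\le Cn^{2\gamma^L}A_k .$$

*In particular, $\|\hat\phi_k-\phi_k\|_2^2=O_p(A_k)$ if $L=L_n$.*

Remark 2. The second term of $A_k$ is the cost of finding the scale of $\phi_k$, which is identified only through $w^\top b_k=1$. It is $O(\rho_k)$ when the $\rho_l$ are comparable and $w^\top\Sigma w=O(n\rho_k)$. Knowledge of the coefficient functions then does not improve the rate. With $L$ fixed, $d$ may be proportional to $n$, at the price of a power of $n$ that can be made arbitrarily small.

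### 3.2 Coefficient functions

Let $Q_k=I-b_kw^\top$ and

$$B_k=\frac{\operatorname{tr}(Q_k\Omega Q_k^\top)}n=\frac1n\Big\{\operatorname{tr}(Q_k\Sigma Q_k^\top)+\sum_{l=1}^d\rho_l\|b_l-b_k\|^2\Big\}.$$

THEOREM 3. *Suppose that the assumptions of Theorem 2 hold with $L=L_n$, and that $A_k\to0$.*

*(i) The estimator (5) satisfies $\|\hat b_k-b_k\|^2=O_p(B_k)$.*

*(ii) Suppose also that Assumption 2 holds. For large $n$ there is a set $\mathcal N_k\subset\{b:w^\top b=1\}$ containing $b_k$ with the following properties. Replacing $b_k$ by any $b\in\mathcal N_k$ changes $A_k$ and $B_k$ by bounded factors, and preserves Assumptions 3 and 4 with a smaller $c_1$. Moreover,*

$$\inf_{\hat\phi_k}\sup E\|\hat\phi_k-\phi_k\|_2^2\ge cA_k,\qquad \inf_{\hat b}\sup E\|\hat b-b\|^2\ge cB_k,$$

*where the suprema are over $b\in\mathcal N_k$ and $\phi_1,\ldots,\phi_d\in\mathcal F_\kappa$.*

Remark 3. The bound of Zhang and Wang for $\beta_k$ contains the whole estimation error of the additive components. In the present setting, the exact contribution of those errors is $n^{-1}\sum_l\rho_l\|b_l-b_k\|^2$. Each is divided by $n$, and components with the same coefficient vector as covariate $k$ add nothing to the sum.

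Theorem 1 allows $d$ to exceed $n$. The next result shows that this requires known coefficient vectors.

PROPOSITION 2. *Let Assumption 1 hold with Gaussian errors independent of the covariates, and let $d\ge2n$. Fix $0<\epsilon\le1/2$ and $b_*$ with $w^\top b_*=1$. Suppose that the $k$th coefficient vector is known only to lie in $\{(b_k+\omega b_*)/(1+\omega):|\omega|\le\epsilon\}$, for each $k$. Then the minimax risk over these vectors and $\mathcal F_\kappa^d$, for the loss $d^{-1}\sum_k\|\hat\phi_k-\phi_k\|_2^2$, is at least $c\epsilon^2$.*

## 4 APPLICATION TO DENSE FUNCTIONAL DATA

We return to model (1), with $\beta_k\in2\mathcal H_s$, errors with bounded fourth moments, and $N\ge n^{1/(2s)}$ random times per subject. For $s=2$ this is the denseness condition of Zhang and Wang. Define

$$\mathcal L=\frac1d\sum_{k=1}^d\|\hat\phi_k-\phi_k\|_2^2,\qquad \mathcal R_0=n^{-\gamma}+\Big(\frac dn\Big)^{2r},\qquad \mathcal R_*=n^{-\gamma}+\Big(\frac{d^{2s-1}}{n^{2s}}\Big)^{r/(r+s)}.$$

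Fix a smooth function $\chi$ supported in $(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$, and write $g_K(z)=\{\chi(Kz-j+1)\}_{j=1}^K$. For $d\le n$, let $J$ be the smallest of $1,2,4,\ldots$ such that $J^{2r+2s}\ge d^{2r+1}/n^{2r}$. Consider the coefficient functions

$$\beta_k(t)=1+c_sJ^{-s}\xi_k^\top g_J(t),\qquad \xi_k\in\{-1,1\}^J,\qquad \sum_{k=1}^d\xi_k\xi_k^\top\preceq C_2dI, \tag{6}$$

where $c_s$ is small enough that $\beta_k\in2\mathcal H_s$, and $C_2\ge2$ is fixed. Since $J\le d$, cycling through the rows of a Hadamard matrix gives an example. For large $C_2$, all but an exponentially small fraction of sign arrays qualify (Vershynin (2012), Theorem 5.39).

THEOREM 4. *Let Assumption 5 hold, which includes uniform covariates, $r\ge1$ and integer $s\ge2$. Let $d\le n$, with $n$ large. There is a Gaussian process $U$ allowed by that assumption for which (a) and (b) hold for every admissible choice of $\beta_0,\ldots,\beta_d$, even when these functions are known.*

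*(a) Every estimator, even one that observes the entire curves $W_i$, has $\sup_{\mathcal F_\kappa^d}E(\mathcal L)\ge c\mathcal R_*$.*

*(b) Every estimator based on $\{(\int W_i,\mathbf Z_i):i\le n\}$ has $\sup_{\mathcal F_\kappa^d}E(\mathcal L)\ge c\mathcal R_0$.*

*(c) Let the $\beta_k$ be given by (6) with unknown signs, and let the error laws be any allowed by Assumption 5. If $1\le L\le L_n$ and $n\ge C_1Ld$, then the estimator (5), applied to a summary of dimension $J+1$, satisfies $\mathcal L=O_p(n^{2\gamma^L}\mathcal R_*)$ uniformly. For $L=L_n$, $\mathcal L=O_p(\mathcal R_*)$.*

Remark 4. For $r=s=2$, the rates are $\mathcal R_0=n^{-4/5}+(d/n)^4$ and $\mathcal R_*=n^{-4/5}+d^{3/2}/n^2$. They have the same order up to $d\asymp n^{4/5}$, and by (a) no smooth coefficient functions preserve Stone's rate beyond that point against worst-case errors. At $d=n^{9/10}$ they are of orders $n^{-2/5}$ and $n^{-13/20}$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, at $d=\lfloor c_\epsilon n\rfloor$, the bound in (b) is a positive constant while (c) gives $O_p(n^{-1/2+\epsilon})$.

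## 5 DISCUSSIONS

With many covariates, the differences between coefficient functions determine how well the additive components can be separated. Equation (3) measures this for each component, and Theorem 4 gives the largest gain over integration that smooth coefficient functions allow.

Three limitations remain. The upper bounds use independent uniform covariates, whereas Zhang and Wang allow an unknown dependent design in fixed dimension. We have not shown that the leverage condition in Assumption 4 is necessary. Finally, for $d$ between the orders $n/\log\log n$ and $n$, our bounds with unknown coefficient functions do not match up to constants.

## APPENDIX A: Assumptions

Write $\mathbf 1=(1,\ldots,1)^\top$ and $\mu=\max_{1\le k\le d}b_k^\top\Sigma^{-1}b_k$.

Assumption 1. The pairs $(V_i,\mathbf Z_i)$ are independent and identically distributed and follow (2). The vector $\mathbf Z_i$ is uniform on $[0,1]^d$, and every $\phi_k\in\mathcal F$.

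Assumption 2. The error $\varepsilon_i$ is Gaussian and independent of $\mathbf Z_i$. For a sufficiently small constant $c_0=c_0(r)$,

$$\max_k\rho_k^{-1/(2r)}\le c_0n/\log^4(3nd).$$

Assumption 3. Every $\phi_k\in\mathcal F_\kappa$. For some $M=M_n\ge1$ and all $v$, $E(v^\top\varepsilon_i)^4\le M(v^\top\Sigma v)^2$, and $L^2(M+\mu)q^2/n\to0$.

Assumption 4. For a sufficiently large constant $C_1=C_1(\kappa)\ge32$ and some fixed $c_1>0$, we have $n\ge C_1Ld$ and $n\min_k\tau_k(\mathbf 1)\ge c_1Lq$.

Assumption 5. The subjects are independent and identically distributed and follow (1), with $\mathbf Z_i$ uniform on $[0,1]^d$. Also $\phi_k\in\mathcal F_\kappa$ with $r\ge1$, and $\beta_0,\ldots,\beta_d\in2\mathcal H_s$ for an integer $s\ge2$. The variables $\mathbf Z_i$, $U_i$, $e_{ij}$ and $T_{ij}$ are mutually independent. The errors are centred, with $\sup_tE\{U(t)^4\}\le3$ and $E(e_{ij}^4)\le3$. The $N\ge n^{1/(2s)}$ times have a common density bounded below by a fixed positive constant.

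The quantity $\rho_k^{-1/(2r)}$ is the number of basis functions worth fitting for $\phi_k$. Assumption 2 is thus the counterpart of the condition $K_A\log K_A/n\to0$ that Zhang and Wang impose on their number $K_A$ of knots. The lower bound on $\|\phi_k\|_2$ is their eigenvalue condition, specialized to independent covariates. The $\tau_k(\mathbf 1)$ are ridge leverage scores, whose sum is at most $q$. The second part of Assumption 4 follows from the first if each score is at least a constant multiple of $q/d$.

## APPENDIX B: Proofs

### The rate equation

*Proof of Proposition 1.* Let $F_k(x)=\{1+n\tau_k(x)\}^{-\gamma}$. If $x'\le\lambda x$ coordinatewise and $\lambda\ge1$, then $\Omega(x')\preceq\lambda\Omega(x)$, so $F(x')\le\lambda^\gamma F(x)$. Hence $F$ is a contraction with constant $\gamma$ on $(0,\infty)^d$, for the complete metric $\max_k|\log(x_k/x_k')|$. Banach's theorem gives the result. This is the argument used for Lewis weights by Cohen & Peng (2015). □

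The contraction property and the Cauchy–Schwarz inequality give, respectively,

$$F(x)\asymp x\ \Longrightarrow\ \rho\asymp x,\qquad\qquad \frac1{\tau_k(x)}=\min_{v^\top b_k=1}v^\top\Omega(x)v. \tag{7}$$

At $x=\rho$ the minimizer is $v_k=\Omega^{-1}b_k/\tau_k$. From (3),

$$n\rho_k\tau_k\le\rho_k^{-1/(2r)}. \tag{8}$$

### Tools for the lower bounds

Let $\theta$ have independent entries with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$. We call this the cosine prior; its Fisher information is $I$. Suppose that $y\mid\theta\sim N(X\theta,D)$. For a smooth vector function $f$ and any estimator $\hat f$, the van Trees inequality (Gill & Levit (1995)) gives

$$E\big[\{\hat f-f(\theta)\}\{\hat f-f(\theta)\}^\top\big]\succeq\dot f\,(I+X^\top D^{-1}X)^{-1}\dot f^\top, \tag{9}$$

where $\dot f$ is the prior mean of the Jacobian.

Next let $\mathbf M$ be a sum of independent centred random matrices, with at most $p\ge2$ rows and columns. Suppose that each summand has norm at most $R$, and that the covariance matrix of the entries of $\mathbf M$ has norm at most $R^2$. Then

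$$E\|\mathbf M\|\le C\big(\|E\mathbf M\mathbf M^\top\|^{1/2}+\|E\mathbf M^\top\mathbf M\|^{1/2}+R\log^2p\big). \tag{10}$$

Indeed, for self-adjoint sums, Brailovskaya & van Handel (2024, §2.3.2) bound the expected norm by

$$2\sigma+C\{v^{1/2}\sigma^{1/2}(\log p)^{3/4}+R^{1/3}\sigma^{2/3}(\log p)^{2/3}+R\log p\},$$

where $\sigma^2=\|E\mathbf M^2\|$ and $v^2$ is the norm of the entry covariance. Self-adjoint dilation and Young's inequality give (10).

For uniform $Z$, we have $Eg_K(Z)=0$, $E\{g_K(Z)g_K(Z)^\top\}=I/K$ and $\|g_K(Z)\|\le\|\chi\|_\infty$.

LEMMA 1. *Let $a_1,\ldots,a_d\in\mathbb R^q$ and integers $1\le K_l\le n$ satisfy*

$$\sum_la_la_l^\top\preceq I,\qquad n\|a_l\|^2\le\alpha K_l,\qquad \|a_l\|\le\epsilon,$$

*where $\alpha\le1$ and $\epsilon\log^2(3nd)\le1$. Let $X$ have blocks $a_lg_{K_l}(Z_{il})^\top$, $i\le n$, $l\le d$, with the $Z_{il}$ independent and uniform. Then*

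$$E\|XX^\top-EXX^\top\|\le C\{\alpha^{1/2}+\epsilon\log^2(3nd)\},$$

*where $C$ depends only on $\chi$.*

*Proof.* Restricting to the span of the $a_l$, we may assume $q\le d$. Write $X=\sum_{i,l}X_{il}$, where $X_{il}$ retains only block $(i,l)$. These summands are independent and centred, have Frobenius norm at most $C\epsilon$, and occupy disjoint entries. Also

$$EXX^\top=I_n\otimes\sum_la_la_l^\top\preceq I,\qquad EX^\top X\preceq\alpha I .$$

So (10) applies with $R=C\epsilon$, and gives $E\|X\|\le C$.

The sum $\sum_{i,l}(X_{il}X_{il}^\top-EX_{il}X_{il}^\top)$ has summands of norm at most $C\epsilon^2$ and matrix variance at most $C\epsilon^2$. By the matrix Bernstein inequality (Tropp (2015)), its expected norm is at most $C\epsilon\log(3nd)$.

The remaining part of $XX^\top$ is the sum of $X_{il}X_{i'l'}^\top$ over $(i,l)\ne(i',l')$. Its expected norm is at most $4E\|XX'^\top\|$, where $X'$ is an independent copy of $X$. This is the usual decoupling: split the indices at random into two sets, replace the summands in one set by their copies, and restore the missing centred terms by Jensen's inequality.

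Condition on $X'$ and put $\mathbf M=XX'^\top$. Then (10) applies with $R=C\epsilon\|X'\|$, and $\|E(\mathbf M^\top\mathbf M\mid X')\|\le\alpha\|X'\|^2$. The $l$th block column $X_l'$ of $X'$ has $\|X_l'\|_F^2\le Cn\|a_l\|^2\le C\alpha K_l$. Therefore

$$E(\mathbf M\mathbf M^\top\mid X')=I_n\otimes\sum_l\frac{\|X'_l\|_F^2}{K_l}\,a_la_l^\top\preceq C\alpha I .$$

Apply (10) and average over $X'$, using $E\|X'\|\le C$. □

Each prior used below confines the target to a set whose squared diameter has the order of the resulting bound. Projecting an estimator on the convex hull of that set shows that the lower bounds also hold with probability bounded away from zero. They can therefore be compared with the $O_p$ statements.

### Theorem 1

*Proof of Theorem 1.*

*Lower bound:* For small constants $\alpha,\eta\in(0,1)$, let

$$K_l=\lceil\rho_l^{-1/(2r)}/\alpha\rceil,\qquad \phi_l=\phi^\circ+(\eta\rho_l)^{1/2}\theta_l^\top g_{K_l}, \tag{11}$$

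and give $\theta=(\theta_1,\ldots,\theta_d)$ the cosine prior. The perturbation has Hölder norm at most $C\eta^{1/2}\alpha^{-r}$. Once $\alpha$ is fixed, we choose $\eta$ to make this at most $\kappa$, so that $\phi_l\in\mathcal F_\kappa$.

Put $\Omega_\eta=\Omega(\eta\rho)\succeq\eta\Omega$ and $a_l=(\eta\rho_l)^{1/2}\Omega_\eta^{-1/2}b_l$. Then $\sum_la_la_l^\top\preceq I$. By (8) and Assumption 2,

$$\|a_l\|^2\le\rho_l\tau_l\le\min\{\alpha K_l/n,\ c_0/\log^4(3nd)\}.$$

These bounds do not involve $\eta$. If $c_0\le\alpha/2$, then $K_l\le n$.

Subtract the known mean terms from each $V_i$, multiply by $\Omega_\eta^{-1/2}$, and stack the subjects. Given the covariates, the result is $N(X\theta,D)$, with $X$ as in Lemma 1 and

$$D=I_n\otimes\Omega_\eta^{-1/2}\Sigma\Omega_\eta^{-1/2}=I-EXX^\top .$$

For small $\alpha$ and $c_0$, Lemma 1 and Markov's inequality show that $\|XX^\top-EXX^\top\|\le1/4$ with probability at least $1/2$. On that event $D+XX^\top\succeq3I/4$, and

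$$(I+X^\top D^{-1}X)^{-1}=I-X^\top(D+XX^\top)^{-1}X\succeq I-2X^\top X .$$

The $k$th diagonal block has trace at least $K_k-Cn\|a_k\|^2\ge K_k(1-C\alpha)\ge K_k/2$.

Projecting $\hat\phi_k-\phi^\circ$ on the entries of $g_{K_k}$ gives an estimator $\hat\theta_k$ with $\|\hat\phi_k-\phi_k\|_2^2\ge\eta\rho_k\|\hat\theta_k-\theta_k\|^2/K_k$. By (9), applied conditionally on the covariates, the Bayes risk is at least $\eta\rho_k/4$. The same prior serves for all $k$.

*Upper bound:* Take $L=L_n$. Assumption 2 forces $n\ge1/c_0$, so $n\ge32L$. Start with $\hat\phi_l=0$ and $\lambda_0=1/\min_l\rho_l$. Suppose that before round $\nu$ every $\hat\phi_l$ has integral zero and risk at most $\lambda_{\nu-1}\rho_l$, where $\lambda_{\nu-1}\ge1$.

On $m_\nu$ new subjects, the residuals $R_i=V_i-b_0-\sum_lb_l\hat\phi_l(Z_{il})$ satisfy $ER_iR_i^\top\preceq\lambda_{\nu-1}\Omega$. For $j\ge1$, the statistic

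$$\langle\hat\phi_k,\psi_j\rangle+\frac1{m_\nu}\sum_iv_k^\top R_i\,\psi_j(Z_{ik})$$

is conditionally unbiased for $\langle\phi_k,\psi_j\rangle$. By (4), the variances for $j\le K$ sum to at most $CK/y$, where $y=m_\nu\tau_k/\lambda_{\nu-1}$. The series estimator with $K=\lfloor y^{1/(2r+1)}\rfloor$ terms therefore has risk at most $C(1+y)^{-\gamma}\le\lambda_\nu\rho_k$, where

$$\lambda_\nu=C(n\lambda_{\nu-1}/m_\nu)^\gamma,\qquad C\ge1. \tag{12}$$

Since $n/m_\nu\le32\cdot2^{L-\nu}$,

$$\log\lambda_L\le\gamma^L\log\lambda_0+C\sum_{j\ge0}(1+j)\gamma^j,\qquad\text{so}\qquad\lambda_L\le C\lambda_0^{\gamma^L}. \tag{13}$$

Assumption 2 gives $\lambda_0\le n^{2r}$, and hence $\lambda_L\le C$. □

### Theorem 2

For the current shapes, write $c_k=\langle\phi_k,u_k\rangle$, $h_k=\phi_k-c_ku_k$ and $\delta_k=\|h_k\|_2^2\le1$. Within a round we condition on all earlier rounds. Let $S$ be the second moment matrix of a new residual, given the first group.

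LEMMA 2. *Under the assumptions of Theorem 2, with conditional probability at least $1-C(M+\mu)q^2/m$,*

$$S\preceq5\Omega(\delta),\qquad S/2\preceq\hat S\preceq2S. \tag{14}$$

*Proof.* Let $x=\{1,u_1(Z_1),\ldots,u_d(Z_d)\}^\top$ and $R^0=\varepsilon+\sum_kb_kh_k(Z_k)$. Then $Exx^\top=I$, $ER^0x^\top=0$ and $ER^0R^{0\top}=\Omega(\delta)$. A new residual equals $R=R^0-\Xi x$, where

$$\Xi=(\check b_0-b_0,\ \check b_1-c_1b_1,\ \ldots,\ \check b_d-c_db_d).$$

Thus $S=\Omega(\delta)+\Xi\Xi^\top$.

The variables $h_k(Z_k)$ are independent, centred and bounded, and $(v^\top b_k)^2\le\mu\,v^\top\Sigma v$. Hence

$$E\Big\{\sum_kv^\top b_k\,h_k(Z_k)\Big\}^4\le(3+C\mu)(v^\top Sv)^2 .$$

The vector $x$ is sub-Gaussian with a constant depending only on $\kappa$. With Assumption 3, this gives $E(v^\top R)^4\le C(M+\mu)(v^\top Sv)^2$ for every fixed $\Xi$. Consequently

$$E\|S^{-1/2}\hat SS^{-1/2}-I\|_F^2\le m^{-1}E\|S^{-1/2}R\|^4\le C(M+\mu)q^2/m .$$

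Markov's inequality gives the second assertion. The same argument with $\Xi=0$ shows that $m^{-1}\sum_iR_i^0R_i^{0\top}\preceq2\Omega(\delta)$ in the first group, with the same order of failure probability.

Since $m\ge C_1d/32$, the matrix $\hat\Gamma=m^{-1}\sum_ix_ix_i^\top$ satisfies $\hat\Gamma\succeq I/2$ with probability at least $1-2e^{-cm}$. This is the singular value bound for independent isotropic sub-Gaussian rows (Vershynin (2012), Theorem 5.39). Least squares is an orthogonal projection, so $\Xi\hat\Gamma\Xi^\top\preceq m^{-1}\sum_iR_i^0R_i^{0\top}$. Therefore $\Xi\Xi^\top\preceq4\Omega(\delta)$. □

LEMMA 3. *Condition also on the first two groups, and suppose that (14) holds. Then $E(\delta_k^{\rm new})\le C\{m\tau_k(\delta)\}^{-\gamma}$.*

*Proof.* Put $\theta_j=\langle\phi_k,\psi_j\rangle$, $\bar b=\hat S^{-1/2}b_k$, $\hat\tau=\|\bar b\|^2$ and $y=m\hat\tau$. By (14) and Assumption 4,

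$$y\ge m\tau_k(\delta)/10\ge m\tau_k(\mathbf 1)/10\ge cq .$$

Independence of the covariates gives $\hat S^{-1/2}G_j=\theta_j\bar b+\zeta_j$ with $E\zeta_j=0$. By (4) and (14), $\sum_{j\le K}\operatorname{cov}(\zeta_j)\preceq(CK/m)I$. The fourth group gives an independent copy $(\zeta_j')$, and

$$H_{jl}-\hat\tau\theta_j\theta_l=\theta_j\bar b^\top\zeta_l'+\theta_l\bar b^\top\zeta_j+\zeta_j^\top\zeta_l' .$$

Let $\Delta_K=\sum_{j=1}^{K_0}\sum_{l=1}^K(H_{jl}/\hat\tau-\theta_j\theta_l)^2$. For $K\ge K_0$, it follows that

$$E\Delta_K\le CK(y^{-1}+qy^{-2})\le CK/y. \tag{15}$$

We have $\max_{j\le K_0}\theta_j^2\ge\kappa_0$, where $\kappa_0=\kappa^2/(2K_0)$. Outside an event of probability at most $C/y$, $\Delta_{K_0}\le\kappa_0^2/16$. In that case $\theta_{\hat\jmath}^2\ge\kappa_0/2$ and $3\kappa_0/4\le H_{\hat\jmath\hat\jmath}/\hat\tau\le2$. Thus $cy^{1/(2r+1)}\le\hat K\le\bar K$, where $\bar K=K_0+\lceil(2y)^{1/(2r+1)}\rceil$, and

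$$\Big\|\frac f{\hat\tau\theta_{\hat\jmath}}-\phi_k\Big\|_2^2\le C\Delta_{\bar K}+Cy^{-\gamma}. \tag{16}$$

We claim that $\delta_k^{\rm new}\le64\|af-\phi_k\|_2^2$ for every $a\ne0$. This is clear if $f=0$. Otherwise let $f_*=\operatorname{sign}(a)\phi_k/\|\phi_k\|_2$ and $\epsilon=2\|af-\phi_k\|_2/\|\phi_k\|_2$. The function $f/\|f\|_2$ is within $\epsilon$ of $f_*$. Truncation and centring fix $f_*$ and do not increase distances. If $\epsilon\le1/2$, the update is therefore accepted and is within $2\epsilon$ of $f_*$. If $\epsilon>1/2$, every function of norm one is within $4\epsilon$ of $f_*$. The claim follows from $\delta_k^{\rm new}\le\|\phi_k\|_2^2\|u_k^{\rm new}-f_*\|_2^2$.

Combining the claim with (15), (16) and $y\ge c$ gives $E(\delta_k^{\rm new})\le C(\bar K/y+y^{-\gamma}+y^{-1})\le Cy^{-\gamma}$. □

*Proof of Theorem 2.* Let $\mathcal E_n$ be the event that (14) holds in every round and that its first part holds in the final regression. Since $m_\nu\ge n/(32L)$, Lemma 2 gives $\operatorname{pr}(\mathcal E_n^c)\le CL^2(M+\mu)q^2/n\to0$.

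Let $1_\nu$ indicate that (14) holds in rounds $1,\ldots,\nu$. Suppose that $E(\delta_l^{(\nu-1)}1_{\nu-1})\le\lambda_{\nu-1}\rho_l$ for all $l$, as is true initially with $\lambda_0=1/\min_l\rho_l$. By Lemma 3, (7) and Jensen's inequality,

$$E(\delta_k^{(\nu)}1_\nu)\le C\Big[\frac{E\{v_k^\top\Omega(\delta^{(\nu-1)})v_k\,1_{\nu-1}\}}{m_\nu}\Big]^\gamma\le C\Big(\frac{\lambda_{\nu-1}}{m_\nu\tau_k}\Big)^\gamma .$$

As $n\tau_k\ge n\tau_k(\mathbf 1)\ge c$, we have $(n\tau_k)^{-\gamma}\le C\rho_k$. So the recursion (12) applies. For large $n$, $\lambda_0\le1+n\mu\le n^2$, and (13) gives $\lambda_L\le Cn^{2\gamma^L}$.

In the final step, $\tilde b_k=c_kb_k+\zeta$, where $\zeta$ is conditionally centred with covariance at most $CS/n$. Hence

$$E(\zeta\zeta^\top1_{\mathcal E_n})\preceq C\lambda_L\Omega/n. \tag{17}$$

Since $h_k$ is orthogonal to $u_k$,

$$\|\hat\phi_k-(w^\top b_k)\phi_k\|_2^2=(w^\top b_k)^2\delta_k+(w^\top\zeta)^2. \tag{18}$$

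The theorem follows on setting $w^\top b_k=1$. This constraint was not used earlier in the proof. □

### Theorem 3 and Proposition 2

*Proof of Theorem 3.* For (i), $\hat b_k-b_k=Q_k\zeta/(c_k+w^\top\zeta)$. Here $c_k^2\ge\kappa^2-\delta_k$, and both $\delta_k$ and $w^\top\zeta$ are $o_p(1)$ because $A_k\to0$. Now use (17).

For (ii), take $n$ large enough that $w^\top\Omega w\le n$. Let $P$ range over the nonzero matrices among $w^\top$, $Q_k$ and $\Sigma^{-1/2}$. Choose an orthogonal matrix $O$ whose columns are eigenvectors of

$$\sum_P\Omega^{1/2}P^\top P\,\Omega^{1/2}\big/\operatorname{tr}(P\Omega P^\top),$$

a matrix of trace at most three. For a small constant $\epsilon$ and $\omega\in[-\pi,\pi]^q$, set

$$h=\epsilon n^{-1/2}\Omega^{1/2}O\omega,\qquad b(\omega)=\frac{b_k+h}{1+w^\top h}=b_k+\frac{Q_kh}{1+w^\top h}.$$

Let $\mathcal N_k$ be the set of these $b(\omega)$. By the choice of $O$ and Assumption 4,

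$$\|Ph\|^2\le\frac{3\pi^2\epsilon^2}n\operatorname{tr}(P\Omega P^\top),\qquad h^\top\Omega^{-1}h\le\frac{\pi^2\epsilon^2q}n\le C\epsilon^2\tau_k(\mathbf 1). \tag{19}$$

In particular, $|w^\top h|\le C\epsilon\le1/2$, and

$$\|Q_khw^\top\Omega^{1/2}\|_F\le C\epsilon\|Q_k\Omega^{1/2}\|_F. \tag{20}$$

*Stability:* Since $\Omega\preceq\Omega(\mathbf 1)$, (19) shows that $b(\omega)$ and $b_k$ have comparable lengths in the norms defined by $\Omega^{-1}$ and by $\Omega(\mathbf 1)^{-1}$. By (8), $\rho_k\tau_k\le c_0$. So the replacement changes the matrix $\Omega(\rho)$, and then $F(\rho)$, by bounded factors. By (7), the same is true of the new fixed point and of the new $\Omega$. This proves the claim for $A_k$, and with (20) for $B_k$.

Because $\tau_k(\mathbf 1)\le1$, the matrix $\Omega(\mathbf 1)$ grows by at most a bounded factor, which preserves Assumption 4. Finally, $h^\top\Sigma^{-1}h\le C(q+d\mu)/n\le C(1+\mu)$ by (19), which preserves Assumption 3.

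*Risk bounds:* Use the prior (11) for $l\ne k$. Give $\omega$ the cosine prior, and let $\phi_k=(1+w^\top h)\phi^\circ\in\mathcal F_\kappa$. The $k$th term of the model is then $(b_k+h)\phi^\circ$.

Transform the data as in the proof of Theorem 1. Given the covariates, they are $N(X\theta+X_0\omega,D)$, where $X$ now omits block column $k$, and $X_0^\top X_0\preceq(\epsilon^2/\eta)I\preceq I$. By Lemma 1, with probability at least $1/2$,

$$D+XX^\top\succeq(3/4-\|a_k\|^2)I\succeq I/2 .$$

On that event, the $\omega$ block of the inverse information matrix in (9) is

$$\{I+X_0^\top(D+XX^\top)^{-1}X_0\}^{-1}\succeq I/3 .$$

Applying (9) to $w^\top h$ gives the lower bound $c\,w^\top\Omega w/n$ for $\phi_k$. Theorem 1 supplies the bound $c\rho_k$.

By (20), the Jacobian of $b(\omega)$ differs from $\epsilon n^{-1/2}Q_k\Omega^{1/2}O$ by at most a fraction $C\epsilon$ of the Frobenius norm of the latter. The same holds for its prior mean, so (9) gives the lower bound $cB_k$. □

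*Proof of Proposition 2.* Let $\omega_k=\epsilon\theta_k/\pi$ with the cosine prior on $\theta\in\mathbb R^d$, and take $\phi_k=(1+\omega_k)\phi^\circ$. The $k$th term of the model is $(b_k+\omega_kb_*)\phi^\circ$. Given the covariates, the law of the data depends on $\theta$ only through the $n$ sums $\sum_k\theta_k\phi^\circ(Z_{ik})$. The information matrix therefore has rank at most $n$, and (9) gives $E\|\hat\theta-\theta\|^2\ge d-n\ge d/2$. Projecting each $\hat\phi_k$ on $\phi^\circ$ completes the proof. □

### Theorem 4

The definition of $J$ gives

$$J\le2d^{1/(2r+2s)},\qquad \mathcal R_*\asymp\Big(\frac{J^{2s-1}}n\Big)^\gamma,\qquad \frac d{nJ}\le\Big(\frac{J^{2s-1}}n\Big)^{1/(2r+1)}. \tag{21}$$

We have $J>1$ exactly when $d>n^\gamma$. In that case the two sides of the last inequality have the same order.

*Proof of Theorem 4(a).* Write $J=2^{l_0}$, and let block $l\ge0$ consist of the $2^l$ indices $j$ with $2^l\le j+1<2^{l+1}$. Give $U$ independent centred Gaussian coefficients in the basis $(\psi_j)$, with variance $c2^{-l-|l-l_0|}$ in block $l$. By (4), $\sup_t\operatorname{var}\{U(t)\}\le1$ for small $c$.

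For a large constant $A$, put $K=\lceil A(n/J^{2s-1})^{1/(2r+1)}\rceil$. Let $\phi_k=\phi^\circ+cK^{-r}\theta_k^\top g_K$, where the $dK$ entries of $\theta$ are independent uniform signs. For small $c$, $\phi_k\in\mathcal F_\kappa$.

Given $\mathbf Z_i$, the prior variances of the signal coefficients in block $l$ sum to at most $CdK^{-2r}2^{-2ls}$, by (4). Use the Gaussian channel bound for each coefficient, and concavity within each block. The mutual information between $\theta$ and $W_i$, given $\mathbf Z_i$, is then at most

$$\frac12\sum_{l\ge0}2^l\log\big\{1+Cy\,2^{-2s(l-l_0)+|l-l_0|}\big\},\qquad y=dK^{-2r}J^{-2s}. \tag{22}$$

If $J=1$, then (22) is at most $Cy$ because $s\ge2$, and $ny\le dK/A$.

If $J>1$, then (21) gives $y\le1$ and $nJ\le CdK/A$. The terms of (22) with $l>l_0$ sum to at most $CJ\sum_{j\ge1}2^{(2-2s)j}$. The other terms sum to at most $CJ\sum_{j\ge0}(1+j)2^{-j}$. So (22) is at most $CJ$.

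In both cases the whole sample carries information at most $CdK/A$. As the signs are independent, the average information about one sign is at most $C/A$. For large $A$, Fano's inequality shows that every estimator misclassifies at least a quarter of the signs in expectation. Estimating each sign by projecting $\hat\phi_k-\phi^\circ$ on the corresponding bump gives $E(\mathcal L)\ge cK^{-2r}\ge c\mathcal R_*$. □

*Proof of Theorem 4(b).* For the same $U$, the integrals follow (2) with $q=1$, $b_k=1$ and $\Sigma=c/J$. All $\rho_k$ have a common value $\rho$, which satisfies $\rho^{-1/\gamma}=1+n/(\Sigma+d\rho)$. Therefore

$$\rho\ge\max\{(1+CnJ)^{-\gamma},\ (1+n/d)^{-2r}\}.$$

The first bound gives $\rho^{-1/(2r)}\le Cn^{1/2}$, which verifies Assumption 2. Using the first bound when $J=1$, and the second when $d>n^\gamma$, gives $\rho\ge c\mathcal R_0$. The prior in the proof of Theorem 1 serves for all $k$ at once, so it bounds the average risk. □

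*Proof of Theorem 4(c).*

*The summary:* For each $t$, consider the dyadic intervals containing $t$ in which each of $2s$ equal subintervals contains an observation time. Take the shortest, of length $\ell(t)$. Choose the first time in each odd-numbered subinterval, and let $\tilde W_i(t)$ be the value at $t$ of the polynomial of degree $s-1$ through these $s$ measurements. If no interval qualifies, set $\tilde W_i(t)=0$ and $\ell(t)=2$.

The nodes are separated by at least $\ell(t)/(2s)$. So the interpolation weights are bounded, and the interpolation error on $2\mathcal H_s$ is at most $C\ell(t)^s$. Also $\operatorname{pr}\{\ell(t)>2^{-l}\}\le2s\exp(-cN2^{-l})$, which gives $E\{\ell(t)^{4s}\}\le CN^{-4s}\le Cn^{-2}$.

Let $q=J+1$. Define $V_i$ as the coefficient vector of $\tilde W_i$ in the orthonormal system $(1,J^{1/2}g_J^\top)$, plus an independent simulated $N(0,I/q)$ vector. Let $w$ be the first unit vector. Then (2) holds with

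$$\big\|b_k-(1,\ c_sJ^{-s-1/2}\xi_k^\top)^\top\big\|\le Cn^{-1/2}. \tag{23}$$

Given the times, the interpolation errors of $\beta_1,\ldots,\beta_d$ multiply the independent, centred, bounded variables $\phi_k(Z_{ik})$. Their total contribution to $\tilde W_i(t)$ has fourth moment at most $Cd^2n^{-2}\le C$. The other error terms also have bounded fourth moments. By Bessel's and Jensen's inequalities, $E\|\varepsilon_i\|^4\le C$.

*The assumptions:* We have $\operatorname{tr}\Sigma\le C$ and $\Sigma\succeq I/q$, so $M\le Cq^2$ and $\mu\le Cq$. Since $q\le Cn^{1/6}$, Assumption 3 holds.

Let $\bar v_k=(0,\ c_s^{-1}J^{s-1/2}\xi_k^\top)^\top$, and let $P$ be the projection that sets the first coordinate to zero. By (21), $J^sn^{-1/2}\to0$, so (23) gives $\bar v_k^\top b_k\ge1/2$ for large $n$. By (7), $1/\tau_k(x)\le4\bar v_k^\top\Omega(x)\bar v_k$.

From (6) and (23), $\|P\Omega(\mathbf 1)P\|\le C(1+dJ^{-2s-1})$. Hence

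$$\frac{Lq}{\tau_k(\mathbf 1)}\le CL(J^{2s+1}+d)\le Cn,$$

where we used $r\ge1$ and (21). This verifies Assumption 4.

*The rate:* Put $\bar\rho=d^{-1}\sum_k\rho_k$. Again by (6) and (23),

$$\frac1d\sum_k\bar v_k\bar v_k^\top\preceq CJ^{2s-1}P,\qquad \operatorname{tr}(P\Omega P)\le C(1+d\bar\rho J^{-2s}).$$

Equation (3) and Jensen's inequality give

$$\bar\rho^{1/\gamma}\le\frac1{nd}\sum_k\frac1{\tau_k}\le C\Big(\frac{J^{2s-1}}n+\frac{d\bar\rho}{nJ}\Big).$$

Therefore $\bar\rho\le C[(J^{2s-1}/n)^\gamma+\{d/(nJ)\}^{2r}]\le C\mathcal R_*$, by (21). Also $w^\top\Omega w/n\le C(n^{-1}+\bar\rho)$.

The proof of Theorem 2 applies through (17) and (18). By (23), replacing $(w^\top b_k)\phi_k$ by $\phi_k$ in (18) costs $O(n^{-1})$. Averaging over $k$ gives $E(\mathcal L\,1_{\mathcal E_n})\le Cn^{2\gamma^L}\mathcal R_*$. □

## REFERENCES

BRAILOVSKAYA, T. & VAN HANDEL, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* **34**, 1734–1838. arXiv:2201.05142.

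COHEN, A., DAUBECHIES, I. & VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* **1**, 54–81.

COHEN, M. B. & PENG, R. (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 183–192.

FERRERE, B., GAMBOA, F. & LOUBES, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

HANLY, S. V. & TSE, D. N. C. (2001). Resource pooling and effective bandwidths in CDMA networks with multiuser receivers and spatial diversity. *IEEE Transactions on Information Theory* **47**, 1328–1351.

HU, L., HUANG, T. & YOU, J. (2020). Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

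HU, L., HUANG, T. & YOU, J. (2021). Robust inference in varying-coefficient additive models for longitudinal/functional data. *Statistica Sinica* **31**, 773–796.

JIRAK, M., MEISTER, A. & ROHDE, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

JUNG, P., KRAHMER, F. & STÖGER, D. (2018). Blind demixing and deconvolution at near-optimal rate. *IEEE Transactions on Information Theory* **64**, 704–727.

KRIEG, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* **49**, 385–403.

LEWIS, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63**, 207–212.

LING, S. & STROHMER, T. (2017). Blind deconvolution meets blind demixing: algorithms and performance bounds. *IEEE Transactions on Information Theory* **63**, 4497–4520.

RASKUTTI, G., WAINWRIGHT, M. J. & YU, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13**, 389–427.

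STONE, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13**, 689–705.

TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**, 1–230.

TSE, D. N. C. & HANLY, S. V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory* **45**, 641–657.

VERSHYNIN, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

ZHANG, X. & WANG, J.-L. (2015). Varying-coefficient additive models for functional data. *Biometrika* **102**, 15–32. Comparisons refer to the manuscript of October 30, 2013.
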